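\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{parskip}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\xd}{x^{\dagger}}
\newcommand{\ud}{u^{\dagger}}
\newcommand{\SNR}{\mathrm{SNR}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\title{\sffamily Reusing data reduces the stopping time\\ to the signal-to-noise ratio}
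\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Primal-dual iterative regularization of a linear equation $A\xd=b$ with noise level $\delta$ is stopped after about $\|A\|\|\xd\|/\delta$ iterations. This number can be arbitrarily larger than the signal-to-noise ratio $\|b\|/\delta$. We show that reusing the data closes the gap when $A$ is a positive operator, as in tomography and deblurring, and the regularizer is convex and submodular, as is the total variation. Our method reaches the usual $\mathcal O(\delta)$ error bounds in $\mathcal O(L\|b\|/\delta)$ iterations, where $L$ is the logarithm of the dynamic range of the image. Each iteration makes a polylogarithmic number of calls to a pixelwise weighted denoiser. The bound does not depend on the discretization or on the number of measurements. We prove a similar result for componentwise noise, and an accelerated rate for Tikhonov regularization. The main tool is a new activation of the data constraints, based on the comparison principle. Convexity alone is not enough: for general convex regularizers, every deterministic method needs $2^{\Omega(L)}$ denoising steps at constant signal-to-noise ratio, however often it reuses the data.
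\end{abstract}

\section{Introduction}

In tomography, microscopy and astronomy, an image $\xd\ge0$ has to be recovered from a noisy version $b^\delta$ of $b=A\xd$, where the operator $A$ has a nonnegative kernel. Stability is obtained through a convex regularizer $J$, very often the total variation. Tikhonov regularization adds a multiple of $J$ to a data-fit term. Iterative regularization runs an algorithm for minimizing $J$ subject to $Ax=b^\delta$ and interrupts it early. The stopping time then determines both the quality and the cost of the reconstruction.

For regularizers that are merely convex, the standard iterative method is the primal-dual algorithm \cite{CP11,MMRV21,MMRV24}. With scalar step sizes, the optimization and stability terms in its error bound cannot balance before
\begin{equation}\label{e:old}
N\asymp\frac{\|A\|\,\|\xd\|}{\delta}
\end{equation}
iterations. Vega, Molinari, Rosasco and Villa \cite{VMRV} added two ingredients to this algorithm: diagonal preconditioners, and \emph{activations}, which are extra steps that use the data constraints again. They observed speed-ups in experiments, but their bounds do not improve when activations are used. They left the study of the preconditioners as an open direction.

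The ratio \eqref{e:old} can be much larger than the accuracy of the data would suggest. Suppose that a ball of radius $r$ in $\R^3$ is blurred by a kernel of fixed width. Then $\|A\|\|\xd\|$ exceeds $\|A\xd\|$ by a factor of order $r^{-3/2}$. A diagonal preconditioner could remove this factor, but it would have to know where the ball is.

In this paper we show that activations can build such a preconditioner along the iterations. The stopping time becomes
\begin{equation}\label{e:new}
N\asymp L\,\frac{\|A\xd\|}{\delta},\qquad L\approx\log_2\frac{M\|A\one\|}{\|A\xd\|},
\end{equation}
where $M$ is any a priori upper bound on the pixel values. In the example above, $r^{-3/2}$ is replaced by $\log(1/r)$. The result holds for every convex regularizer that is \emph{submodular}, a class that contains the total variation, the $\ell^1$ norm and the first-order Sobolev energies. The regularizer is accessed only through denoising problems with pixelwise weights. We also treat noise that is bounded separately in each measurement. Finally, we prove that no bound like \eqref{e:new} holds for all convex regularizers: without submodularity, the number of denoising steps can be exponential in $L$.

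The method gives each equation a weight, and the weights determine how far a denoising step can move each pixel. The difficulty is that $J$ couples the pixels, so that one step can move a large mass to a place where the weights are too small. Our activation raises the weights of the equations that are exceeded, beginning with the worst ones. Submodularity guarantees that no new excess appears during this process. The final point of the process may be too strongly regularized. We show that a geometric mixture of the intermediate points compensates for this loss, and exceeds the equations only by a factor $\mathcal O(L)$.

\textbf{Related works.} Activations in primal-dual splitting come from \cite{BDV} and were brought to inverse problems in \cite{VMRV}. Our first algorithm keeps their dual update and extrapolation. Recent results on primal-dual methods for constrained regularization are in \cite{MBR}. Fixed diagonal preconditioners \cite{PC11} and fixed Bregman geometries \cite{CP16} lead to \eqref{e:old} with other norms; see Examples~\ref{ex:fixed} and~\ref{ex:geom}. Bregman gradient methods for positive problems \cite{BBT} avoid the spectral norm, but they are not accelerated.

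The closest result to \eqref{e:new} is due to Diakonikolas, Li, Padmanabhan and Song \cite{DLPS}. They solve nonnegative least squares with a nonnegative matrix at an accelerated, scale-invariant rate. Their problem has no regularizer and their method updates random coordinates. Bounds that are free of matrix norms are also the subject of the literature on packing and covering linear programs \cite{Young,AO,DK}. For multicommodity flows, Chen, Graur and Sidford \cite{CGS} obtain an accelerated method by using the product structure over the commodities. We do not know of an earlier bound like \eqref{e:new} for the total variation.

Several of our tools are classical. The comparison principle for submodular functions is due to Topkis \cite{Topkis}; see also \cite{Bach}. The analysis of the mixture is inspired by that of the greedy algorithm for set cover and submodular cover \cite{Lovasz,Wolsey}. Our second algorithm uses exponential multipliers \cite{TB}, and it weights the primal entropy by the multipliers as in Sherman's area convexity \cite{Sherman,BSW}.

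Section~\ref{s:not} fixes the notation. Section~\ref{s:alg} describes the problem and the algorithms, and Section~\ref{s:main} states the upper and lower bounds. Section~\ref{s:impl} contains the key lemma on the activation, Section~\ref{s:ex} gives examples, and Section~\ref{s:concl} concludes. The proofs are in Section~\ref{s:proofs}.

\section{Notation and background}\label{s:not}

Let $\Omega$ be a finite measure space, whose points we call pixels, and let $\HH=L^2(\Omega)$. The set $\Omega$ may be finite, or it may be a bounded domain with the Lebesgue measure. We write $\scal{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and the norm of both $\HH$ and $\R^d$. Inequalities, products and scalar functions act pointwise. The constant function or vector with value one is $\one$, and $[d]=\{1,\dots,d\}$. The set of proper, convex and lower semicontinuous functions on $\HH$ is $\Gamma_0(\HH)$, and $\iota_C$ is the indicator function of a set $C$.

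We denote by $x\wedge y$ and $x\vee y$ the pointwise minimum and maximum. A function $J$ is \emph{submodular} if
\begin{equation}
J(x\wedge y)+J(x\vee y)\le J(x)+J(y)\qquad\text{for all }x,y\in\HH .
\end{equation}
This property is preserved by sums and positive multiples. Standard examples are:
\begin{itemize}
\item separable functions, such as the $\ell^1$ norm, the elastic net and box constraints;
\item the isotropic total variation on a domain, by the coarea formula and the submodularity of the perimeter \cite[Chapter 3]{AFP}, and the energies $\int|\nabla x|^q$ with $1<q<\infty$;
\item on a finite set, the sums $\sum_{j,j'}\varphi_{jj'}(x_j-x_{j'})$ with $\varphi_{jj'}$ convex \cite{Bach}. These include the anisotropic and nonlocal total variations, their Huber versions, and isotonic or Lipschitz constraints.
\end{itemize}

\section{Main problem and algorithm}\label{s:alg}

Let $A\colon\HH\to\R^d$ be given by $(Ax)_i=\scal{A_i}{x}$, with $A_i\in\HH$. We consider
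\begin{equation}\label{P}\tag{$\mathcal P$}
\min_{x\in\HH}J(x)\quad\text{s.t.}\quad Ax=b,
\end{equation}
with Lagrangian $\mathcal L(x,u)=J(x)+\scal{u}{Ax-b}$. The set of its saddle points is
\[
\mathcal Z=\{(\xd,\ud):\ A\xd=b,\ -A^*\ud\in\partial J(\xd)\}.
\]
Unless stated otherwise, the available data satisfy $\|b^\delta-b\|\le\delta$. As in \cite{MMRV21,VMRV}, we measure the quality of a point $x$ by the residual $\|Ax-b\|$ and by the Lagrangian gap
\[
\mathcal G(x)=\mathcal L(x,\ud)-J(\xd)\ge0,
\]
which is the Bregman divergence of $J$ between $x$ and $\xd$.

\begin{assumption}\label{ass}
The following hold in all results except Theorem~\ref{t:lower}.
\begin{enumerate}
\item[(A1)] $J\in\Gamma_0(\HH)$ is submodular and nonnegative.
\item[(A2)] $\dom J\subset Q:=\{x\in\HH:0\le x\le M\}$ for some $M>0$.
\item[(A3)] $B\colon\HH\to\R^d$ has nonzero rows $B_i\in\HH$ such that $|A_i|\le B_i$ and $\sum_iB_i>0$ almost everywhere.
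\end{enumerate}
\end{assumption}

The main case is that of a positive operator, with $B=A$. Nonnegativity of $J$ is a normalization. If some pixels are not observed, (A3) is restored by adding the equation $0=0$, with $B_i$ equal to a small positive constant.

\subsection{Primal-dual splittings with reweighting activations}

Fix an integer $L\ge3$ and set $\mu=2^{-L}M$. For $t\in[0,M]$ and $x\in Q$, define
\begin{equation}
\chi(t)=\int_0^t\Big(1+\frac1L\log\Big(1+\frac r\mu\Big)\Big)dr,\qquad s(x)=B\chi(x)\in\R^d .
\end{equation}
Since $1\le\chi'\le2$, we have $Bx\le s(x)\le2Bx$. We call $s_i(x)$ the \emph{load} of the $i$-th equation. For $\xi\in\HH$ and positive weights $\lambda\in\R^d$, a \emph{denoising step} computes
\begin{equation}\label{e:prox}
\prox^\lambda_J(\xi)=\argmin_{x\in Q}\ J(x)+\scal{\lambda}{s(x)}-\scal{\xi}{x}.
\end{equation}
The term added to $J$ equals $\int_\Omega\big((B^*\lambda)\chi(x)-\xi x\big)$, so it is separable over the pixels.

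\begin{definition}[Activation]\label{d:T}
Let $\xi\in\HH$, let $\lambda,\alpha,\zeta\in\R^d$ be positive, and let $\beta\ge0$. For $w\ge0$ write
\[
z(w)=\prox_J^{\lambda+w}(\xi),\qquad\theta(w)=\alpha+\beta w.
\]
Start with $w=0$ and $z_{L-2}=z(0)$. For each \emph{level} $l=L-3,\dots,0$, and for $t=0,1,2,\dots$, compute
\[
I=\{i\in[d]:\ s_i(z(w))>2^{l+4}\theta_i(w)\}.
\]
If $I=\emptyset$, set $z_l=z(w)$ and pass to the next level, keeping $w$. Otherwise perform \emph{round} $t$, which adds $2^t\zeta_i$ to $w_i$ for every $i\in I$. The output is $T(\xi,\lambda;\alpha,\beta,\zeta)=(x,p,w)$, where $w$ has its final value and
\begin{equation}\label{e:mix}
x=\sum_{l=0}^{L-3}2^{-l-1}z_l+2^{-(L-2)}z_{L-2},\qquad p=z_0 .
\end{equation}
\end{definition}

The two outputs have the same roles as in \cite{VMRV}: the point $x$ enters the reconstruction, and the next step starts from $p$. In both algorithms below, we set
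\[
\epsilon_k=\frac1{2L(k+1)(k+2)},\qquad X^N=\frac1N\sum_{k=1}^Nx^k .
\]

\textbf{Euclidean noise.} Choose $\gamma>0$. Set $\kappa=162\gamma L^2$, $\lambda^0=\kappa\mu B\one$, $p^0=\bar p^0=0$ and $u^0=0$. For $k\ge0$,
\begin{equation}\label{PD2}\tag{PD$_2$}
\boxed{\begin{aligned}
u^{k+1}&=u^k+\gamma(A\bar p^k-b^\delta)\\
\xi^{k+1}&=(B^*\lambda^k)\chi'(p^k)-A^*u^{k+1}\\
(x^{k+1},p^{k+1},w^{k+1})&=T(\xi^{k+1},\lambda^k;\ \lambda^k/\kappa,\ 1/\kappa,\ \epsilon_k\lambda^0)\\
\lambda^{k+1}&=\lambda^k+w^{k+1}\\
\bar p^{k+1}&=p^{k+1}+x^{k+1}-p^k.
\end{aligned}}
\end{equation}
No step-size condition involving $\|A\|$ is imposed.

\textbf{Componentwise noise.} Bounds on the individual measurements give a system of inequalities $\rho(x):=Ax-h\le0$; see Corollary~\ref{c:inf}. Choose $\eta>0$. Set $\kappa=3600L^2$, $v^{-1}=v^0=(\eta/d)\one$ and $p^0=0$. For $k\ge0$,
\begin{equation}\label{PDi}\tag{PD$_\infty$}
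\boxed{\begin{aligned}
u^{k+1}&=v^k\big(\one+(\rho(p^k)-s(p^k))/\kappa\big)\\
\xi^{k+1}&=(B^*v^{k-1})\chi'(p^k)-A^*u^{k+1}\\
(x^{k+1},p^{k+1},w^{k+1})&=T(\xi^{k+1},v^k;\ 2\cdot\one,\ 0,\ \epsilon_kv^0)\\
v^{k+1}&=v^k\exp\big(\rho(x^{k+1})/\kappa\big).
\end{aligned}}
\end{equation}

\section{Main results}\label{s:main}

For $y\in Q$, let
\[
\Lambda(y)=\|B(y+\mu\one)\|.
\]
Our first theorem has the form of \cite[Theorem 4.1]{VMRV}, with $L\Lambda(\xd)$ in the place of $\|A\|\|\xd\|$.

\begin{theorem}\label{t:two}
Consider \eqref{PD2}. Let $(\xd,\ud)\in\mathcal Z$ and $R=26\gamma L\Lambda(\xd)+\|\ud\|$. For every $N\ge1$,
\begin{equation}\label{e:two}
\mathcal G(X^N)\le\frac{(R+\gamma N\delta)^2}{2\gamma N}
\qquad\text{and}\qquad
\|AX^N-b\|\le\frac{R+\|\ud\|}{\gamma N}+2\delta .
\end{equation}
Each of the first $N$ iterations uses at most $2L(L+\log_2(N+1))$ denoising steps.
\end{theorem}

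The proof is in Section~\ref{p:two}. For a positive operator, $\Lambda(\xd)$ can be bounded from the data, and we obtain \eqref{e:new}.

\begin{corollary}[Early stopping]\label{c:two}
Let $B=A$, $\delta>0$ and $\SNR=1+\|b^\delta\|/\delta$. Choose any $c>0$, and
\[
L=\max\Big\{3,\Big\lceil\log_2\frac{M\|A\one\|}{\|b^\delta\|+\delta}\Big\rceil\Big\},\qquad
\gamma=\frac{c}{52L(\|b^\delta\|+\delta)},\qquad N=\lceil52L\cdot\SNR\rceil .
\]
Then, for every $(\xd,\ud)\in\mathcal Z$,
\[
\mathcal G(X^N)\le\frac{(3c+\|\ud\|)^2}{2c}\,\delta
\qquad\text{and}\qquad
\|AX^N-b\|\le\Big(3+\frac{2\|\ud\|}{c}\Big)\delta .
\]
The total number of denoising steps and of products with $A$ and $A^*$ is
\[
\mathcal O\big(\SNR\cdot L^2(L+\log\SNR)\big),
\]
with an absolute constant.
\end{corollary}

Indeed, these choices give $\Lambda(\xd)\le2(\|b^\delta\|+\delta)$, $R\le c+\|\ud\|$ and $c\le\gamma N\delta\le2c$. The logarithms affect only the cost. For $c\asymp\|\ud\|$, the errors are $\mathcal O(\|\ud\|\delta)$ and $\mathcal O(\delta)$, as for Tikhonov regularization under the same source condition.

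\begin{remark}[No source condition]\label{r:nosource}
If $\xd$ solves \eqref{P} but $\mathcal Z=\emptyset$, the same parameters give $J(X^N)\le J(\xd)+\mathcal O(\sqrt\delta)$ and $\|AX^N-b\|=\mathcal O(\sqrt\delta)$ as $\delta\to0$; see Section~\ref{p:two}. Hence every weak cluster point of the reconstructions solves \eqref{P}.
\end{remark}

The second theorem controls each equation at its own scale. It does not require a saddle point.

\begin{theorem}\label{t:inf}
Consider \eqref{PDi}, and suppose that $|h|\le\one$ and $\mu B\one\le\one$. Let $y\in\dom J$ satisfy $Ay\le h$ and $By\le\one$. For every $N\ge1$,
\begin{equation}\label{e:inf}
J(X^N)\le J(y)+\frac{(\kappa+2)\eta}{N}
\qquad\text{and}\qquad
AX^N\le h+\frac\kappa N\log\Big(d\Big(2+\frac{NJ(y)}\eta\Big)\Big)\one .
\end{equation}
Each of the first $N$ iterations uses $\mathcal O\big(L\log(dLN(1+J(y)/\eta))\big)$ denoising steps.
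\end{theorem}

The proof is in Section~\ref{p:inf}. The parameter $\eta$ enters the cost only through a logarithm, so it can be taken very small.

\begin{corollary}[Discrepancy principle]\label{c:inf}
Let $B=A$, and let $\xd\in\dom J$ satisfy $|(A\xd-b^\delta)_i|\le\delta_i$, with $\delta_i>0$, for all $i\in[d]$. Put $m_i=|b_i^\delta|+\delta_i$ and $\SNR_\infty=\max_im_i/\delta_i$. Apply \eqref{PDi} to the $2d$ inequalities
\[
\pm(Ax)_i/m_i\le(\pm b_i^\delta+\delta_i)/m_i,
\]
with majorants $A_i/m_i$ and $2^L\ge M\max_i(A\one)_i/m_i$. Stop at the first $N$ for which $|(AX^N-b^\delta)_i|\le2\delta_i$ for all $i$. Then $J(X^N)\le J(\xd)+(\kappa+2)\eta$, and
\[
N=\mathcal O\big(\SNR_\infty\cdot L^2\log(dL\,\SNR_\infty(1+J(\xd)/\eta))\big).
\]
\end{corollary}

This is Theorem~\ref{t:inf} with $y=\xd$, since the stopping test holds once the violation in \eqref{e:inf} is at most $1/\SNR_\infty$.

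The theory of \cite{MMRV21,VMRV} applies to every convex regularizer, and one may ask whether the same could be true here. It cannot, even for a much larger class of algorithms. For $\Omega$ finite and $M=1$, call \emph{denoising method} any deterministic algorithm that knows $A$ and $b$, has unlimited computing power, and accesses $J$ only through calls of the following kind. The method chooses continuous, strictly convex functions $f_j\colon[0,1]\to\R$ for $j\in\Omega$, and it receives the minimizer of $J(x)+\sum_jf_j(x_j)$ on $[0,1]^\Omega$. This model includes \eqref{e:prox}, proximity operators in adaptively chosen diagonal metrics, and all deterministic activations of the data.

\begin{theorem}\label{t:lower}
Let $n\ge1$, $d=36n^3$ and $\Omega=[d]\times[d^2+n]$. Let $(Ax)_i=\sum_jx_{ij}$ and $b=n\one$. For every denoising method that makes fewer than $n$ calls, there is a polytope $C\subset[0,1]^\Omega$ containing a solution of $Ax=b$ such that, for $J=\iota_C$, the output $\hat x$ satisfies
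\[
J(\hat x)=+\infty\qquad\text{or}\qquad\|A\hat x-b\|>\|b\|.
\]
\end{theorem}

The proof is in Section~\ref{p:lower}. These instances have a saddle point with $\ud=0$, and their dynamic range is $\|A\one\|/\|b\|=1296n^5+1$. With $b^\delta=b$ and $\delta=\|b\|/3$, they satisfy all the hypotheses of Corollary~\ref{c:two} except submodularity. At this constant signal-to-noise ratio, $\mathcal O(L^3)$ denoising steps therefore suffice for submodular regularizers, while general convex regularizers require $\Omega(2^{L/5})$.

\textbf{Comparison with Tikhonov regularization.} The activation also accelerates explicit regularization. Let $f\colon\R^d\to\R$ be convex with a $1$-Lipschitz gradient, for instance $f=\frac12\|\cdot-b^\delta\|^2$, and let $F=J+f\circ A$. Set $a_k=k/2$, $\tau_k=k(k+1)/4$ and $Y^0=0$. Run the three middle lines of \eqref{PD2} with $\gamma=1$, with $J$ replaced by $a_{k+1}J$ at step $k$, and with the usual accelerated coupling \cite{AT}:
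\begin{equation}\label{e:acc}
u^{k+1}=a_{k+1}\nabla f\Big(A\,\frac{\tau_kY^k+a_{k+1}p^k}{\tau_{k+1}}\Big),\qquad
Y^{k+1}=\frac{\tau_kY^k+a_{k+1}x^{k+1}}{\tau_{k+1}} .
\end{equation}

\begin{proposition}\label{t:tik}
For every $y\in\dom J$ and $N\ge1$,
\[
F(Y^N)-F(y)\le\Big(\frac{36L\Lambda(y)}{N}\Big)^2 .
\]
The number of denoising steps per iteration is bounded as in Theorem~\ref{t:two}.
\end{proposition}

The corresponding bound for the accelerated forward-backward algorithm is of order $(\|A\|\|y\|/N)^2$.

\section{Implementation details}\label{s:impl}

All the upper bounds rest on the next lemma. It says that the activation returns a point with controlled loads, and that the objective value of this point is low enough to pay for the increase of the weights.

\begin{lemma}\label{l:T}
In Definition~\ref{d:T}, suppose that $\mu B\one\le\alpha$. Suppose also that $\beta>0$, or that $s(\bar y)\le\alpha$ for some $\bar y\in\dom J$. Set
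\[
\Phi(z)=J(z)+\scal{\lambda}{s(z)}-\scal{\xi}{z},\qquad\Theta(w)=\scal{\alpha}{w}+\frac\beta2\|w\|^2,
\]
and let $D_\lambda$ be the Bregman divergence of $\scal{\lambda}{s(\cdot)}$. Then the activation terminates, and its output satisfies
\begin{equation}\label{e:load}
s(p)\le16\,\theta(w),\qquad s(x)\le8L\,\theta(w).
\end{equation}
Moreover, for every $y\in\dom J$,
\begin{equation}\label{e:key}
\Phi(x)+\tfrac12D_\lambda(p,x)+D_{\lambda+w}(y,p)+2\Theta(w)\le\Phi(y)+\scal{w}{s(y)}+2L\scal{\zeta}{\theta(w)} .
\end{equation}
\end{lemma}

The proof is in Section~\ref{p:T}. Each round of the activation costs one denoising step, one product with $B$ and one product with $B^*$. Individual rows and columns are never needed.

\begin{remark}[The denoising step]
Put $W=B^*\lambda$ and $g=\mu\exp(L(\xi/W-1))$. Up to a constant, the objective in \eqref{e:prox} is
\[
J(x)+\frac1L\int_\Omega W\Big((x+\mu)\log\frac{x+\mu}{g}-(x+\mu)\Big).
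\]
It is thus a denoising problem with a weighted Kullback--Leibler fidelity. For $J=\|\cdot\|_1+\iota_Q$, its solution is $ge^{-L/W}-\mu$, clipped to $[0,M]$. For the total variation on a graph, problems with a separable convex fidelity reduce to parametric minimum cuts \cite{Hochbaum,CD}.
\end{remark}

\section{Examples}\label{s:ex}

\begin{example}[Fixed preconditioners]\label{ex:fixed}
Let $\Omega=[n]$, $A=(1,\dots,1)$ and $b^\delta=b=1$. Consider algorithm (PDA) of \cite{VMRV}, started at zero, with dual step $\gamma$ and primal preconditioner $\operatorname{diag}(\sigma_j)$. Its step-size condition is $\gamma\sum_j\sigma_j<1$. Its serial, parallel and Landweber activations all have the form $p^k=x^k+t_k(1-Ax^k)\one/n$, with $t_k\in[0,2]$.

Let $j_0$ minimize $\sigma_j$, and take $J(x)=\sum_{j\ne j_0}x_j+\iota_{[0,1]^n}(x)$. Since $Ax^k\ge0$, we have $-u^{k+1}\le\gamma(k+1)$, and so
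\[
x_{j_0}^{k+1}\le x_{j_0}^k+\frac2n+\frac{k+1}n .
\]
Hence $X^N_{j_0}\le3N^2/n$. To obtain $J(X^N)\le1/4$ and $|AX^N-1|\le1/4$, one needs $X^N_{j_0}\ge1/2$, and therefore $N\ge\sqrt{n/6}$. By Corollary~\ref{c:two} with $\ud=0$, algorithm \eqref{PD2} needs $\mathcal O(\log n)$ iterations and $\mathcal O(\log^3n)$ denoising steps.
\end{example}

\begin{example}[Other norms]\label{ex:geom}
Let $\Omega=[d]^2$ and $(Ax)_i=\sum_jx_{ij}$. Let $\xd$ have one entry equal to $1$ in each row, and zeros elsewhere. Then $\|A\|_{\ell^q\to\ell^2}\|\xd\|_q=d$ for every $q\in[1,2]$, while $\|A\xd\|=\sqrt d$. So \eqref{e:new} does not follow from \eqref{e:old} by passing to an entropic or $\ell^q$ geometry.
\end{example}

\begin{example}[Photon counts]
Let $Y_i$ be a Poisson variable with mean $b_i>0$, and divide the $i$-th equation by $\sqrt{Y_i+1}$. Our bounds are deterministic, so this data-dependent scaling is allowed. From $\mathbb E(Y_i+1)^{-1}=(1-e^{-b_i})/b_i$ we get
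\[
\mathbb E\frac{(Y_i-b_i)^2}{Y_i+1}=\frac{b_i+1}{b_i}\big(1-(b_i+1)e^{-b_i}\big)\le2 .
\]
With probability at least $0.9$, the scaled noise therefore has norm at most $\delta=\sqrt{20d}$. For this $\delta$ we have $\SNR\le1+(\sum_iY_i/(20d))^{1/2}$. Up to the factor $L$, the stopping time is the square root of the mean count per detector.
\end{example}

\begin{example}[Linear dependence on the signal-to-noise ratio]\label{ex:local}
Let $\Omega=[n]$, $J=\iota_{[0,1]^n}$, $(Ax)_1=x_1$ and $(Ax)_i=x_{i-1}+x_i$ for $i\ge2$. The data $(0,1,\dots,1)$ and $(1,1,\dots,1)$ have solutions whose last entries differ by one. Since $x_n$ is an alternating sum of the entries of $Ax$, a residual of at most $3\delta$, with $\delta=1/(8\sqrt n)$, determines $x_n$ to within $3/8$. Each product with $A$ or $A^*$ moves information by at most one index. A method built from such products and coordinatewise operations thus needs at least $n-1=\Omega(\SNR)$ products.
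\end{example}

\section{Conclusion and Future Work}\label{s:concl}

For positive operators and submodular convex regularizers, reusing the data reduces the cost of iterative regularization to the signal-to-noise ratio, up to logarithmic factors. For general convex regularizers, no deterministic denoising method achieves this.

The results have limits. The constants are large, the denoising steps are assumed exact, and we have not tested the algorithms numerically. The isotropic total variation is covered in the continuum, but its usual forward-difference discretization is not. Three questions remain open: 1) whether an approximate comparison principle is enough, which would address inexact steps and that discretization; 2) whether Theorem~\ref{t:lower} extends to randomized methods; 3) whether $\Omega(\SNR)$ denoising steps are necessary outside the local model of Example~\ref{ex:local}.

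\section{Proofs}\label{s:proofs}

\subsection{Properties of the denoising step}

For $x,y\in Q$, define the vector
\[
D(y,x)=B\big(\chi(y)-\chi(x)-\chi'(x)(y-x)\big)\ge0,
\]
so that $D_\lambda(y,x)=\scal{\lambda}{D(y,x)}$. Since $\chi''(t)=1/(L(t+\mu))$, the function in parentheses is at least $(y-x)^2/(2L(x+y+\mu))$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{e:cs}
(B|y-x|)_i^2\le2L\,\big(B(x+y+\mu\one)\big)_i\,D_i(y,x)\qquad\text{for all }i\in[d].
\end{equation}
We also use $|A(y-x)|\le B|y-x|$, $|s(y)-s(x)|\le2B|y-x|$ and $D(y,0)\le s(y)$.

\begin{lemma}\label{l:prox}
Let $\Phi$ be the objective in \eqref{e:prox}. It has a unique minimizer $z$, and:
\begin{enumerate}
\item[(i)] $\Phi(y)\ge\Phi(z)+D_\lambda(y,z)$ for every $y\in\dom J$;
\item[(ii)] if $\lambda'\ge\lambda$, then $\prox_J^{\lambda'}(\xi)\le z$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Phi$ is convex and lower semicontinuous on the weakly compact set $Q$, so it has a minimizer $z$. Comparing $z$ with $z+t(y-z)$ and letting $t\downarrow0$ gives
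\[
J(y)-J(z)+\scal{(B^*\lambda)\chi'(z)-\xi}{y-z}\ge0,
\]
which is (i). Uniqueness follows from (i), because $B^*\lambda>0$ almost everywhere.

For (ii), let $z'$ minimize $\Phi'=\Phi+\scal{\lambda'-\lambda}{s(\cdot)}$. The function $\Phi$ is submodular, because $\Phi-J$ is separable. Therefore
\[
\Phi(z\wedge z')\le\Phi(z')+\Phi(z)-\Phi(z\vee z')\le\Phi(z').
\]
Since $s(z\wedge z')\le s(z')$, we get $\Phi'(z\wedge z')\le\Phi'(z')$. By uniqueness, $z'=z\wedge z'$.
\end{proof}

\subsection{Proof of Lemma \ref{l:T}}\label{p:T}

\begin{proof}
Let $G(w)=\min_z\{\Phi(z)+\scal{w}{s(z)}\}$. The minimum is attained at $z(w)$, and $G$ is nondecreasing because $s\ge0$.

\emph{Step 1: each round pays for the next one.} Fix a level $l$. Let $w^t$ and $I_t$ be the values of $w$ and $I$ before round $t$ of this level. By Lemma~\ref{l:prox}(ii), $s(z(w^t))$ is nonincreasing in $t$. Since $\theta(w^t)$ is nondecreasing, we have
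\[
I_{t+1}\subset I_t.
\]
Using $z(w^{t+1})$ as a competitor in $G(w^t)$, and keeping only the indices in $I_{t+1}$, we find
\[
G(w^{t+1})-G(w^t)\ge\scal{w^{t+1}-w^t}{s(z(w^{t+1}))}\ge2^{l+4}\sum_{i\in I_{t+1}}2^t\zeta_i\,\theta_i(w^{t+1}).
\]
For $i\in I_{t+1}\subset I_t$ we have $w_i^{t+1}\ge2^t\zeta_i$, so that $\beta2^t\zeta_i\le\theta_i(w^{t+1})$. If round $t+1$ is performed, it follows that
\[
\Theta(w^{t+2})-\Theta(w^{t+1})=\sum_{i\in I_{t+1}}2^{t+1}\zeta_i\big(\theta_i(w^{t+1})+\beta2^t\zeta_i\big)\le4\sum_{i\in I_{t+1}}2^t\zeta_i\,\theta_i(w^{t+1}).
\]
We combine the two estimates and sum over $t$. After any number $r\ge1$ of rounds,
\begin{equation}\label{e:gain}
G(w^r)-G(w^0)\ge2^{l+2}\big(\Theta(w^r)-\Theta(w^1)\big).
\end{equation}

\emph{Step 2: termination.} Suppose that a level never ends. Then some index $i$ lies in every $I_t$, and $w_i^t\to\infty$. If $\beta>0$, then $\theta_i(w^t)\to\infty$, which is impossible because $s$ is bounded on $Q$. If $s(\bar y)\le\alpha$, then $G(w^r)\le\Phi(\bar y)+\Theta(w^r)$, which contradicts \eqref{e:gain} as $r\to\infty$.

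\emph{Step 3: the loads.} Let $n=L-2$. Let $w_{(l)}$ be the value of $w$ when $z_l$ is defined, so that $0=w_{(n)}\le\dots\le w_{(0)}=w$. For $l<n$, the exit test gives $s(z_l)\le2^{l+4}\theta(w)$. The same bound holds for $l=n$, because
\[
s(z_n)\le2MB\one=2^{L+1}\mu B\one\le2^{L+1}\alpha.
\]
The case $l=0$ is the first inequality in \eqref{e:load}. Let $\pi_0,\dots,\pi_n$ be the coefficients in \eqref{e:mix}, which sum to one. By convexity,
\[
s(x)\le\sum_{l=0}^n\pi_l2^{l+4}\theta(w)=(8n+16)\theta(w)=8L\,\theta(w).
\]

\emph{Step 4: the value of the mixture.} Put $G_l=G(w_{(l)})$ and $\Theta_l=\Theta(w_{(l)})$. The first round of a level increases $\Theta$ by at most $\scal{\zeta}{\theta(w)}$. Hence \eqref{e:gain} gives, for $l<n$,
\[
G_l-G_{l+1}\ge2^{l+2}\big(\Theta_l-\Theta_{l+1}-\scal{\zeta}{\theta(w)}\big).
\]
This also holds for a level with no rounds. Now $\Phi(z_l)\le G_l$ for all $l$, and $\sum_{j>l}\pi_j=2^{-l-1}$ for $l<n$. Summation by parts yields
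\begin{equation}\label{e:abel}
\sum_{l=0}^n\pi_l\Phi(z_l)\le G_0-\sum_{l=0}^{n-1}2^{-l-1}(G_l-G_{l+1})\le G(w)-2\Theta(w)+2L\scal{\zeta}{\theta(w)} .
\end{equation}
Since $J$ is convex, $x=\sum_l\pi_lz_l$ and $\pi_0=1/2$,
\[
\sum_{l=0}^n\pi_l\Phi(z_l)\ge\Phi(x)+\sum_{l=0}^n\pi_lD_\lambda(z_l,x)\ge\Phi(x)+\tfrac12D_\lambda(p,x).
\]
Finally, Lemma~\ref{l:prox}(i) gives $G(w)+D_{\lambda+w}(y,p)\le\Phi(y)+\scal{w}{s(y)}$. Inserting the last two inequalities in \eqref{e:abel} proves \eqref{e:key}.
\end{proof}

\subsection{Proofs of Theorem \ref{t:two} and Proposition \ref{t:tik}}\label{p:two}

We first analyze the primal steps for an arbitrary dual sequence.

\begin{lemma}\label{l:regret}
Let $u^k\in\R^d$ and $a_k>0$ be arbitrary. Run the three middle lines of \eqref{PD2}, with $J$ replaced by $a_{k+1}J$ at step $k$. Then, for all $y\in\dom J$ and $N\ge1$,
\[
\sum_{k=1}^N\Big(a_k\big(J(x^k)-J(y)\big)+\scal{u^k}{A(x^k-y)}+\frac\gamma2\|A(x^k-p^{k-1})\|^2\Big)\le324\gamma L^2\Lambda(y)^2 .
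\]
Step $k$ uses at most $2L(L+\log_2(k+2))$ denoising steps.
\end{lemma}

\begin{proof}
Lemma~\ref{l:T} applies at each step, because $\lambda^k\ge\lambda^0=\kappa\mu B\one$ and $\beta>0$. At step $k$ we have
\[
\theta(w^{k+1})=\frac{\lambda^{k+1}}\kappa,\qquad\Theta(w^{k+1})=\frac{\|\lambda^{k+1}\|^2-\|\lambda^k\|^2}{2\kappa},
\]
and, up to a constant,
\[
\Phi(z)=a_{k+1}J(z)+\scal{u^{k+1}}{Az}+D_{\lambda^k}(z,p^k).
\]
By \eqref{e:load} and $p^0=0$, we have $Bx^{k+1}\le8L\lambda^{k+1}/\kappa$ and $Bp^k\le16\lambda^k/\kappa$. We claim that
\begin{equation}\label{e:stab}
\frac\gamma2\|A(x^{k+1}-p^k)\|^2\le D_{\lambda^k}(x^{k+1},p^k)+\Theta(w^{k+1}).
\end{equation}
Let $\Delta_i=(B|x^{k+1}-p^k|)_i$. If $\lambda_i^{k+1}\le2\lambda_i^k$, then \eqref{e:cs} gives
\[
\frac\gamma2\Delta_i^2\le\frac{\gamma L(16L+17)}\kappa\,\lambda_i^kD_i(x^{k+1},p^k)\le\lambda_i^kD_i(x^{k+1},p^k).
\]
If $\lambda_i^{k+1}>2\lambda_i^k$, then $\Delta_i\le(8L+8)\lambda_i^{k+1}/\kappa\le11L\lambda_i^{k+1}/\kappa$, and so
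\[
\frac\gamma2\Delta_i^2\le\frac{121}{324}\,\frac{(\lambda_i^{k+1})^2}\kappa\le\frac38\,\frac{(\lambda_i^{k+1})^2}\kappa\le\frac{(\lambda_i^{k+1})^2-(\lambda_i^k)^2}{2\kappa}.
\]
Summing over $i$ proves \eqref{e:stab}.

By \eqref{e:key} and \eqref{e:stab}, the term of index $k+1$ in the sum to be bounded is at most
\[
D_{\lambda^k}(y,p^k)-D_{\lambda^{k+1}}(y,p^{k+1})+\scal{\lambda^{k+1}-\lambda^k}{s(y)}-\Theta(w^{k+1})+2L\epsilon_k\scal{\mu B\one}{\lambda^{k+1}} .
\]
We sum over $k<N$, and use $\lambda^{k+1}\le\lambda^N$, $\sum_k2L\epsilon_k\le1$ and $D_{\lambda^0}(y,0)\le\scal{\lambda^0}{s(y)}$. The total is at most
\[
\scal{\lambda^N}{s(y)+\mu B\one}-\frac{\|\lambda^N\|^2}{2\kappa}+\frac\kappa2\|\mu B\one\|^2
\le\frac\kappa2\big(\|2By+\mu B\one\|^2+\|\mu B\one\|^2\big)\le2\kappa\Lambda(y)^2,
\]
which is the stated bound.

It remains to count the rounds. Suppose that round $t\ge1$ of some level is performed, and let $i\in I_t$. Then
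\[
16\cdot2^{t-1}\epsilon_k\mu(B\one)_i\le16\,\theta_i(w^t)<s_i(z(w^t))\le2^{L+1}\mu(B\one)_i .
\]
So each level has at most $L+\log_2(1/\epsilon_k)\le2(L+\log_2(k+2))$ rounds. There are $L-2$ levels and one initial denoising step.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:two}]
Put $e=b-b^\delta$, $r^k=Ax^k-b^\delta$, $\hat r^k=Ap^{k-1}-b^\delta$ and $q^k=\gamma\sum_{j=1}^kr^j$. The first and last lines of \eqref{PD2} give $u^k=q^{k-1}+\gamma\hat r^k$, by induction. Consequently,
\begin{align*}
\scal{u^k}{r^k}+\frac\gamma2\|r^k-\hat r^k\|^2&=\frac{\|q^k\|^2-\|q^{k-1}\|^2}{2\gamma}+\frac\gamma2\|\hat r^k\|^2,\\
\scal{u^k}{e}&\le\scal{q^{k-1}}{e}+\frac\gamma2\|\hat r^k\|^2+\frac\gamma2\delta^2 .
\end{align*}
We apply Lemma~\ref{l:regret} with $a_k=1$ and $y=\xd$, noting that $A(x^k-\xd)=r^k-e$. With $E=324\gamma L^2\Lambda(\xd)^2$, we obtain
\begin{equation}\label{e:basic}
\sum_{k=1}^N\big(J(x^k)-J(\xd)\big)+\frac{\|q^N\|^2}{2\gamma}\le E+\sum_{k=0}^{N-1}\scal{q^k}{e}+\frac{\gamma N\delta^2}2 .
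\end{equation}
Next, $\sum_{k=1}^N\scal{\ud}{Ax^k-b}=\scal{\ud}{q^N}/\gamma-N\scal{\ud}{e}$, and $2\gamma E+\|\ud\|^2\le R^2$. Hence
\begin{equation}\label{e:rec}
2\gamma\sum_{k=1}^N\mathcal G(x^k)+\|q^N-\ud\|^2\le R^2+2\gamma\delta\sum_{k=0}^{N-1}\|q^k-\ud\|+\gamma^2N\delta^2 .
\end{equation}
If $\|q^k-\ud\|\le R+\gamma k\delta$ for all $k<N$, then the right-hand side of \eqref{e:rec} is at most $(R+\gamma N\delta)^2$. Since $\mathcal G\ge0$ and $\|q^0-\ud\|\le R$, induction shows that this bound holds for every $N$. Jensen's inequality gives the first estimate in \eqref{e:two}. The second follows from $AX^N-b=q^N/(\gamma N)-e$.
\end{proof}

\begin{proof}[Proof of Remark \ref{r:nosource}]
Inequality \eqref{e:basic} does not involve $\ud$. Let $R_N^2=2\gamma(E+NJ(\xd))$. Since $J\ge0$, the same induction gives $\|q^k\|\le R_N+\gamma k\delta$ for $k\le N$. Therefore
\[
J(X^N)-J(\xd)\le\frac EN+\delta R_N+\frac{\gamma N\delta^2}2,\qquad\|AX^N-b\|\le\frac{R_N}{\gamma N}+2\delta .
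\]
The parameters of Corollary~\ref{c:two} satisfy $2\gamma E\le c^2$ and $c\le\gamma N\delta\le2c$. So both right-hand sides are $\mathcal O(\sqrt\delta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{t:tik}]
Let $a=a_{k+1}$ and $V=(\tau_kY^k+ap^k)/\tau_{k+1}$. We have $\tau_{k+1}=\tau_k+a\ge a^2$ and $Y^{k+1}-V=a(x^{k+1}-p^k)/\tau_{k+1}$. The smoothness of $f$ gives
\[
\tau_{k+1}f(AY^{k+1})\le\tau_{k+1}f(AV)+\scal{u^{k+1}}{A(x^{k+1}-p^k)}+\tfrac12\|A(x^{k+1}-p^k)\|^2 .
\]
Since $\tau_k(Y^k-V)+a(y-V)=a(y-p^k)$, the convexity of $f$ gives
\[
\tau_{k+1}f(AV)+\scal{u^{k+1}}{A(y-p^k)}\le\tau_kf(AY^k)+af(Ay).
\]
Also $\tau_{k+1}J(Y^{k+1})\le\tau_kJ(Y^k)+aJ(x^{k+1})$, where terms multiplied by $\tau_0=0$ are omitted. We add the three inequalities and sum over $k<N$. Lemma~\ref{l:regret} then yields $\tau_N(F(Y^N)-F(y))\le324L^2\Lambda(y)^2$, and $\tau_N\ge N^2/4$.
\end{proof}

\subsection{Proof of Theorem \ref{t:inf}}\label{p:inf}

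\begin{proof}
Since $s(y)\le2\cdot\one$, Lemma~\ref{l:T} applies, with $\theta=2\cdot\one$ and $\Theta(w)=2\|w\|_1\ge\scal{w}{s(y)}$. By \eqref{e:load}, every point $z$ among $y$, $x^k$ and $p^k$ satisfies $Bz\le s(z)\le16L\one$. Put $c(z)=\kappa\one-s(z)$. For such points $z,z'$ we then have
\begin{equation}\label{e:bounded}
0\le c(z)\le\kappa\one,\qquad|\rho(z)|\le(16L+1)\one,\qquad(B|z-z'|)^2\le66L^2D(z,z'),
\end{equation}
where the last bound comes from \eqref{e:cs}. In particular, $u^k\ge0$ and $v^k\le2v^{k-1}$.

At step $k$, up to a constant,
\[
\Phi(z)=J(z)+\scal{u^{k+1}}{\rho(z)}-\scal{v^k-v^{k-1}}{c(z)}+D_{v^{k-1}}(z,p^k).
\]
Since $\scal{u^{k+1}}{\rho(y)}\le0$ and $D_{v^k+w}\ge D_{v^k}$, inequality \eqref{e:key} gives
\begin{align*}
&J(x^{k+1})-J(y)+\scal{u^{k+1}}{\rho(x^{k+1})}-\scal{v^k-v^{k-1}}{c(x^{k+1})}+2\|w^{k+1}\|_1\\
&\quad+D_{v^{k-1}}(x^{k+1},p^k)+\tfrac12D_{v^k}(p^{k+1},x^{k+1})\\
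&\le D_{v^{k-1}}(y,p^k)-D_{v^k}(y,p^{k+1})-\scal{v^k-v^{k-1}}{c(y)}+4L\epsilon_k\eta .
\end{align*}
Fix $N$. In the rest of the proof, the symbol $x^{N+1}$ stands for $y$. Define
\begin{gather*}
Z_k=\scal{u^k}{\rho(x^k)}-\scal{v^k-v^{k-1}}{c(x^{k+1})},\\
\mathcal D_1=\sum_{k=0}^ND_{v^{k-1}}(x^{k+1},p^k),\qquad\mathcal D_2=\sum_{k=1}^ND_{v^{k-1}}(p^k,x^k).
\end{gather*}
We sum over $k<N$, and use $D_{v^0}(y,0)+\scal{v^0}{c(y)}\le\kappa\eta$ and $\sum_k4L\epsilon_k\le2$. This gives
\begin{equation}\label{e:sum}
\sum_{k=1}^N\big(J(x^k)-J(y)+2\|w^k\|_1+Z_k\big)+\mathcal D_1+\tfrac12\mathcal D_2+\scal{v^N}{c(y)}\le(\kappa+2)\eta .
\end{equation}

We now bound $Z_k$ from below. Fix a row $i$, and put
\[
r=\rho_i(x^k)/\kappa,\qquad g=\rho_i(p^{k-1})-\rho_i(x^k)+s_i(x^{k+1})-s_i(p^{k-1}).
\]
Since $|r|\le1$, we have $e^r-1\le r+\frac34r^2$. The contribution of row $i$ to $Z_k$, divided by $v_i^{k-1}$, is therefore at least
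\[
r\big(\kappa+\rho_i(p^{k-1})-s_i(p^{k-1})\big)-r\big(\kappa-s_i(x^{k+1})\big)-\tfrac34\kappa r^2=\tfrac14\kappa r^2+rg\ge-\frac{g^2}\kappa .
\]
Moreover,
\[
|g|\le3(B|x^k-p^{k-1}|)_i+2(B|p^k-x^k|)_i+2(B|x^{k+1}-p^k|)_i .
\]
By the Cauchy--Schwarz inequality and \eqref{e:bounded}, and since $17\cdot66L^2\le\kappa/3$,
\[
\frac{g^2}\kappa\le\frac13\big(D_i(x^k,p^{k-1})+D_i(p^k,x^k)+D_i(x^{k+1},p^k)\big).
\]
We multiply by $v_i^{k-1}$ and sum over $i$ and $k$, using $v^{k-1}\le2v^{k-2}$ in the first term. The result is $\sum_{k=1}^NZ_k\ge-\mathcal D_1-\mathcal D_2/3$. As $c(y)\ge(\kappa-2)\one$, inequality \eqref{e:sum} becomes
\begin{equation}\label{e:fin}
N\big(J(X^N)-J(y)\big)+2\sum_{k=1}^N\|w^k\|_1+(\kappa-2)\|v^N\|_1\le(\kappa+2)\eta .
\end{equation}
This proves the first bound in \eqref{e:inf}. Since $J\ge0$, it also gives $\|v^N\|_1\le2\eta+NJ(y)$. The second bound follows, because $v^N=(\eta/d)\exp(N\rho(X^N)/\kappa)$.

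Finally, if a level of step $k<N$ has $t\ge1$ rounds, then $\|w^{k+1}\|_1\ge2^{t-1}\epsilon_k\eta/d$. By \eqref{e:fin},
\[
2^t\le\frac d{\epsilon_k}\Big(\kappa+2+\frac{NJ(y)}\eta\Big).
\]
There are $L-2$ levels, and the bound on the number of denoising steps follows.
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}\label{p:lower}

\begin{proof}
We may assume that the method makes exactly $n-1$ calls. For $S\subset\Omega$, write $x(S)=\sum_{j\in S}x_j$. We construct distinct rows $i_1,\dots,i_n$ and disjoint sets $H_1,S_1,\dots,H_n,S_n\subset\Omega$ while the method runs.

At stage $k$, a row is \emph{live} if it is not one of $i_1,\dots,i_{k-1}$. A pixel is \emph{free} if it lies in a live row and outside $S_1\cup\dots\cup S_{k-1}$. The set $H_k$ will consist of the free pixels of a live row $i_k$. The set $S_k$ will consist of one free pixel from each of the other $d-k$ live rows. Thus every live row always has at least $d^2$ free pixels. The $k$-th constraint is
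\begin{equation}\label{e:ck}
x(H_1\cup\dots\cup H_k)+x(S_k)\ge d-k .
\end{equation}
Let $C_k$ be the set of points of $[0,1]^\Omega$ that satisfy the first $k$ constraints, and let $C=C_n$. The characteristic vector of $S_1\cup\dots\cup S_n$ belongs to $C$ and has at most $n$ ones in each row. Adding ones to it, we obtain a point of $C$ with $Ax=b$.

\emph{Stages $k<n$.} Let $(f_j)$ be the $k$-th call. For $\nu\ge0$, let $\varphi_j(\nu)$ minimize $f_j(t)-\nu t$ on $[0,1]$. Each $\varphi_j$ is continuous and nondecreasing, and tends to $1$ as $\nu\to\infty$. Call \emph{mass} of a live row the sum of $\varphi_j(\nu)$ over its free pixels. Let $\nu^*$ be the least $\nu\ge0$ at which some live row has mass at least $d$, and let $i_k$ be such a row. In each other live row, put into $S_k$ a free pixel with the smallest value of $\varphi_j(\nu^*)$.

We answer the call with the minimizer $z^k$ of $\sum_jf_j(x_j)$ on $C_k$. We claim that
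\begin{equation}\label{e:claim}
z^k(H_1\cup\dots\cup H_k)\ge d-k-1 .
\end{equation}
The point $\frac12\one$ satisfies all the constraints strictly, so Lagrange multipliers exist. Let $\nu\ge0$ be the multiplier of \eqref{e:ck}. The pixels of $H_k\cup S_k$ occur in no earlier constraint, and so $z_j^k=\varphi_j(\nu)$ on this set. If $\nu\ge\nu^*$, then $z^k(H_k)\ge d$. If $\nu<\nu^*$, then $\nu^*>0$, and by continuity every live row has mass at most $d$ at $\nu^*$. In this case $z^k_j\le\varphi_j(\nu^*)\le1/d$ on $S_k$. Hence $z^k(S_k)\le1$, and \eqref{e:claim} follows from \eqref{e:ck}.

By \eqref{e:claim}, $z^k$ satisfies all the later constraints, whatever sets are chosen for them. It is therefore also the minimizer on $C$, so our answer is correct for $J=\iota_C$.

\emph{Stage $n$.} The output $\hat x$ is now determined. If $\hat x\notin[0,1]^\Omega$ or $\|A\hat x-b\|>\|b\|$, any choice of $i_n$ and $S_n$ completes the proof. Otherwise $\|A\hat x\|\le2n\sqrt d$. Choose any live row as $i_n$. In each other live row, put into $S_n$ a free pixel where $\hat x$ is smallest. The sets $H_1,\dots,H_n$ lie in $n$ rows, so
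\[
\hat x(H_1\cup\dots\cup H_n)\le\sqrt n\,\|A\hat x\|\le\frac d3,\qquad\hat x(S_n)\le\frac{\sqrt d\,\|A\hat x\|}{d^2}\le1 .
\]
Since $d/3+1<d-n$, the point $\hat x$ violates the $n$-th constraint, and $J(\hat x)=+\infty$.
\end{proof}

\end{document}
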